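# Limits of Simultaneous Fairness in Virtual Power Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual power plant (VPP) buys energy from households at personalized incentive prices. Chen, Kim, Elmachtoub, and Xu (2026) proposed three fairness criteria for such prices, concerning energy, price, and utility. They showed for two consumers that enforcing all three perfectly leaves zero profit. We determine how much of this impossibility remains when each gap need only shrink by a fraction $\alpha$ of its profit-only value. We use their single-period model, in which consumers share a quadratic comfort function and differ in capacity, and we allow any number of consumers. Two sharp thresholds emerge. For $\alpha\ge\sqrt2-1$, every price vector that meets all three criteria excludes the least flexible consumer. For $\alpha>1/3$, every such vector is Pareto dominated by profit-only pricing and keeps at most a fraction $8\alpha(1-\alpha)/(1+\alpha)^2$ of the profit, which is tight over all markets. We also find exactly which triples of unequal fairness levels some market can meet without exclusion. If marginal comfort is convex and its slope varies by a factor of at most $\kappa$, the exclusion threshold is $1-(3-\sqrt5+o(1))/\kappa$ as $\kappa\to\infty$. Without convexity, there is no threshold below one for any $\kappa>1$.

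*Key words:* pricing, fairness, virtual power plants, impossibility theorems, levelling down

## 1. Introduction

Virtual power plant (VPP) aggregators pay households to discharge batteries or reduce consumption, and sell the pooled energy in a wholesale market. Households differ in how much energy they can offer. A profit-maximizing aggregator therefore pays them different prices, uses different shares of their capacity, and leaves them with different benefits. A regulator may object to all three disparities.

Chen et al. (2026) formalize these objections as energy, price, and utility fairness. Each criterion has a level $\alpha\in[0,1]$, the fraction of the profit-only gap that must be removed. Their Theorem 2 shows that, with two consumers, all three criteria hold at $\alpha=1$ only if no energy is traded. They then study one criterion at a time.

A regulator might instead settle for narrowing every gap by half, or by a tenth, and the theorem does not cover such rules. This leads to our question: *how far can the three gaps be narrowed together, and who pays when they are?*

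### 1.1. Summary of Main Contributions and Implications

We answer this question in the single-period model of Chen et al. (2026), for any number of consumers. As in their case study, the profit-only price gap is measured among participating consumers. The first three results assume a common quadratic comfort function.

- A closed-form inequality decides whether a given market can meet given fairness levels while serving everyone (Theorem 1). Some positive common level passes exactly when profit-only pricing uses more than half of total capacity. At exactly half, every $\alpha>0$ forces zero profit (Corollary 1).
- No market can serve its least flexible consumer at a common level $\alpha\ge\sqrt2-1$, and this constant is best possible. We give the exact threshold for each ratio of largest to smallest capacity, and the exact region of unequal levels (Theorem 2).
- For $\alpha>1/3$, the aggregator and every previously served consumer are strictly worse off than under profit-only pricing, and nobody gains. We give tight factors for energy, utility, profit, and social welfare, and show that $1/3$ cannot be lowered (Theorem 3).
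- If marginal comfort is convex with curvature ratio at most $\kappa$, exclusion is unavoidable above $1-1/(3\kappa)$. For large $\kappa$, the best constant in place of $1/3$ tends to $3-\sqrt5$. Without convexity, the impossibility at $\alpha=1$ extends to no smaller level (Theorem 4).

Within the quadratic model, these results have three implications for program design.

1. **Combining criteria can remove a protection.** Utility fairness protects the least flexible consumer only if the price gap is allowed to widen (Proposition 1).
2. **Moderate targets can be too strict.** A rule that halves all three gaps always excludes the least flexible consumer, and it leaves no consumer more than $4/9$ of their profit-only utility.
3. **A target can be checked in advance.** In the main Norwegian calibration of Chen et al. (2026), exclusion begins at $\alpha\approx0.15$.

### 1.2. Related Literature

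Our work draws on three lines of research.

*Fairness in VPP operations.* The model, the criteria, and the impossibility at $\alpha=1$ are due to Chen et al. (2026), which is the closest work. They also propose non-quadratic costs as a direction for research. Chen and Xu (2026) study a single dispatch fairness constraint when participation evolves over time. We study the three static criteria together.

*Fairness in pricing.* The use of a level $\alpha$ relative to the unconstrained gap comes from Cohen et al. (2022), who show that their four fairness notions conflict even in simple settings. Elmachtoub and Kim (2026) show in a vehicle-sharing model that an access constraint can hurt all parties. Malueg and Snyder (2006) and Bergemann et al. (2022) bound the profit lost to uniform pricing, and Xu et al. (2022) study caps on price differences. Worst-case results of the price-of-fairness type (Bertsimas et al. 2011) limit how much can be lost, whereas ours identify a loss that occurs in every market. To our knowledge, earlier work does not determine which partial levels of these pricing criteria are compatible.

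*Approximate impossibility and levelling down.* Kleinberg et al. (2017) prove exact and approximate incompatibility results for risk scores. Bell et al. (2023) describe the region that becomes feasible when classification criteria are relaxed, and find that it is often large. We take from them the idea of mapping such a region. Reaching equality by making people worse off is known as levelling down (Parfit 1997, Mittelstadt et al. 2023). Theorem 3 identifies the level at which it becomes unavoidable in this model.

## 2. Framework and Preliminaries

Section 2.1 recalls the model of Chen et al. (2026). Sections 2.2 and 2.3 define the fairness constraints and performance measures.

### 2.1. Consumer and Aggregator Models

There are $N\ge2$ consumers with capacities $0<x_1\le\dots\le x_N$, where $x_1<x_N$. Consumer 1 is the *least flexible*. Write
$$\delta=x_N-x_1,\qquad k=x_N/x_1.$$

Consumers share a strictly concave, continuously differentiable comfort function $f$, with $f'>0$ on $[0,x_N]$. Providing energy $D\in[0,x_i]$ costs consumer $i$
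$$C_i(D)=f(x_i)-f(x_i-D).$$
Given a price $p_i\ge0$, the consumer provides the amount $D_i$ that maximizes $p_iD-C_i(D)$, and the maximum is the utility $U_i$. The consumer is *served* if $D_i>0$ and *excluded* otherwise.

The aggregator resells energy at a price $\pi>f'(x_1)$ and earns $\Pi=\sum_i(\pi-p_i)D_i$. A price vector is *admissible* if $\sum_iD_i\le D_{\rm s}$, where the quota satisfies $0<D_{\rm s}<\sum_ix_i$. A star denotes the *profit-only* outcome, which maximizes $\Pi$ over admissible vectors.

A market is *quadratic* if $f(Q)=bQ-\frac12aQ^2$ with $a>0$ and $b>ax_N$.

### 2.2. Fairness Metrics

Let $r_i=D_i/x_i$ be the share of capacity used. The energy, price, and utility gaps of a price vector are the ranges (maximum minus minimum) of $(r_i)$, $(p_i)$, and $(U_i)$.

Let $\Delta_E,\Delta_P,\Delta_U$ be the profit-only gaps. The profit-only price of an excluded consumer is indeterminate, so $\Delta_P$ is computed over served consumers, as in the supplementary case study of Chen et al. (2026).

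For levels $\alpha_E,\alpha_P,\alpha_U\in[0,1]$, write $\beta_E=1-\alpha_E$, and similarly for the others. An admissible vector is *$(\alpha_E,\alpha_P,\alpha_U)$-fair* if, for all $i,j$,
$$|r_i-r_j|\le\beta_E\Delta_E,\qquad |p_i-p_j|\le\beta_P\Delta_P,\qquad |U_i-U_j|\le\beta_U\Delta_U.$$
It is *$\alpha$-fair* if all three levels equal $\alpha$, and we then write $\beta=1-\alpha$.

Zero prices are always fair, so the relevant question is who can be served. We call the levels *inclusive* in a market if some vector that is fair at those levels serves consumer 1.

### 2.3. Performance Measures

Total consumer utility is $U=\sum_iU_i$, and social welfare is $W=\Pi+U$. Consumer Nash welfare is $\sum_i\log U_i$. At levels that are not inclusive, it equals $-\infty$ for every fair vector.

An optimal fair vector always exists. Indeed, the fair set is closed and nonempty, and profit is continuous and tends to $-\infty$ as any price grows.

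## 3. Theoretical Analysis of the Quadratic Model

All markets in this section are quadratic. Proofs appear in the Appendix.

### 3.1. The Profit-Only Benchmark

We first record a routine extension of Lemma 1 of Chen et al. (2026). Define the normalized gaps
$$g=\frac{\Delta_P}{a\delta},\qquad e=\frac{x_N\Delta_E}{\delta}.$$

**Lemma 1 (Profit-Only Solution).** *There is a unique $\tau\in(-x_N,x_N)$ such that $D_i^*=\min\{x_i,(x_i+\tau)_+/2\}$ for all $i$. It satisfies $\tau\le(\pi-b)/a$. Moreover:*

1. *If $\tau\le-x_1$, then $D_1^*=0$ and $\Delta_P/a<D_N^*\le\delta/2$.*
2. *If $|\tau|<x_1$, then $g=\frac12$, $e=\frac{|\tau|}{2x_1}$, and $r_1^*=\frac12+\frac{\tau}{2x_1}$.*
3. *If $\tau\ge x_1$, then $g=e=\frac{x_N-\tau}{2\delta}$ and $r_1^*=1$.*

*In cases 2 and 3, we have $0<g\le\frac12$, $e\le g$, and $D_N^*-D_1^*=(1-g)\delta$.*

### 3.2. Fairness Without Exclusion

The conflict begins with two of the criteria.

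**Proposition 1 (Price and Utility Fairness Together).** *Suppose a price vector has price gap at most $\Delta_P$ and utility gap at most $(1-\alpha_U)\Delta_U$, where $\alpha_U>0$. Then $U_1\le(1-\alpha_U)^2U_1^*$.*

Chen et al. (2026, Theorem 5) show for two consumers that utility fairness alone does not harm consumer 1. Proposition 1 shows that this protection depends on widening the price gap.

For interior responses, the reason is that
$$U_N-U_1=\tfrac a2(D_N-D_1)(D_N+D_1).$$
Price fairness pushes the difference $D_N-D_1$ up, so utility fairness must push the sum down. Energy fairness then limits how far $D_1$ can fall. The next theorem shows that this is the only obstruction.

**Theorem 1 (Inclusion Test).** *Let $s=1-\beta_Pg$ and $\underline r=s-\beta_Ee$. The following are equivalent.*

1. *The levels $(\alpha_E,\alpha_P,\alpha_U)$ are inclusive.*
2. *Some $(\alpha_E,\alpha_P,\alpha_U)$-fair vector serves every consumer.*
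3. *We have $D_1^*>0$ and*
$$s\big(2\underline r+s(k-1)\big)\le\beta_U(1-g)\big(2r_1^*+(1-g)(k-1)\big),\tag{1}$$
*with strict inequality if $\underline r=0$.*

Intermediate consumers enter the test only through $\tau$. For a common level, the sign of $\tau$ decides whether any progress is possible.

**Corollary 1 (Half-Capacity Rule).** *Some common level $\alpha>0$ is inclusive if and only if $\sum_iD_i^*>\frac12\sum_ix_i$. If $\sum_iD_i^*=\frac12\sum_ix_i$, then for every $\alpha>0$, every $\alpha$-fair vector trades no energy and earns zero profit.*

In the second kind of market, the conclusion that Chen et al. (2026) reach at $\alpha=1$ already holds at every positive level.

### 3.3. The Frontier of Simultaneous Fairness

We next ask what the most favorable market can achieve.

**Theorem 2 (Exclusion Threshold).**

1. *Fix any $N$ and any capacities. The largest common level that is inclusive for some $(a,b,\pi,D_{\rm s})$ is*
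$$\alpha^\star(k)=\frac{8}{3k+5+\sqrt{9k^2+46k+73}}.$$
*Consequently, a common level $\alpha$ is inclusive in some market if and only if $\alpha<\sqrt2-1$.*

2. *Let $A=\alpha_P$ and $c=\alpha_P+\alpha_E-1$. The levels $(\alpha_E,\alpha_P,\alpha_U)$ are inclusive in some market if and only if $\alpha_U<1-\Phi$, where*
$$\Phi=\begin{cases}\frac12(1+A)(1+c)&\text{if }4Ac\le(1-A)(1-c),\\[2pt] 1&\text{if }A+c\ge1,\\[2pt] \big(\sqrt{A(1-c)}+\sqrt{c(1-A)}\big)^2&\text{otherwise.}\end{cases}$$

The threshold falls as consumers become more heterogeneous. It is about $0.318$ at $k=2$ and $0.110$ at $k=10$, and it behaves like $4/(3k)$ for large $k$.

Part 2 shows that the conflict persists when one gap is only required not to grow. If $2\alpha_P+\alpha_E\ge2$, then consumer 1 cannot be served without widening the utility gap.

### 3.4. Levelling Down

Excluding one consumer could in principle benefit the others. Above $\alpha=1/3$, no fair vector benefits anyone, whether or not it excludes consumer 1.

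**Theorem 3 (Levelling-Down Threshold).** *Let $\gamma=2(1-\alpha)/(1+\alpha)$.*

1. *If $\alpha>1/3$, then $\gamma<1$, and every $\alpha$-fair vector in every market satisfies*
$$D_i\le\gamma D_i^*\quad\text{and}\quad U_i\le\gamma^2U_i^*\qquad\text{for all }i,$$
$$\Pi\le\gamma(2-\gamma)\,\Pi^*=\frac{8\alpha(1-\alpha)}{(1+\alpha)^2}\,\Pi^*,\qquad W\le\frac{\gamma(4-\gamma)}3\,W^*.$$

2. *For each $\alpha\in(1/3,1)$, there is a sequence of markets, with $N\to\infty$, along which optimal $\alpha$-fair vectors attain these four factors in the limit for total energy, $U$, $\Pi$, and $W$.*

3. *For $\alpha\le1/3$, the supremum of $\Pi/\Pi^*$ over markets and $\alpha$-fair vectors is $1$. For each $\alpha\in(0,1/3)$, there is a three-consumer market in which every optimal $\alpha$-fair vector has $U_2>U_2^*$.*

At $\alpha=1$, part 1 recovers the zero-profit conclusion of Chen et al. (2026). It applies to all fair vectors, so a public operator with a different objective faces the same bounds.

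Together with Corollary 1, the theorem gives both extremes of the optimal profit ratio at every $\alpha>0$. The minimum over markets is zero. The supremum is $1$ up to $\alpha=1/3$ and $8\alpha(1-\alpha)/(1+\alpha)^2$ afterwards.

## 4. Analysis Beyond Quadratic Comfort

We now examine how the exclusion threshold depends on the form of $f$. A market has *curvature ratio at most $\kappa$* if, for some $a>0$, all difference quotients of $-f'$ on $[0,x_N]$ lie in $[a,\kappa a]$.

Let $\bar\alpha(\kappa)$ be the supremum of inclusive common levels over all such markets in which $f'$ is convex. Theorem 2 gives $\bar\alpha(1)=\sqrt2-1$.

**Theorem 4 (General Comfort Functions).**

1. *We have $1-\bar\alpha(\kappa)\ge\frac1{3\kappa}$ for all $\kappa\ge1$, and $1-\bar\alpha(\kappa)\le\frac{3-\sqrt5}{\kappa-2}$ for $\kappa>2$. Moreover,*
$$\lim_{\kappa\to\infty}\kappa\big(1-\bar\alpha(\kappa)\big)=3-\sqrt5.$$

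2. *Let $\kappa>1$, $\alpha<1$, and $\varepsilon>0$. There is a two-consumer market with non-convex $f'$, curvature ratio at most $\kappa$, and a unique profit-only outcome, in which an $\alpha$-fair vector serves both consumers and earns at least $(1-\varepsilon)\Pi^*$.*

Convexity of $f'$ means that, once a consumer participates, further price increases yield diminishing amounts of energy. Under this condition and bounded curvature, the threshold stays strictly below one.

Part 2 shows that bounded curvature alone is not enough. Without convexity, profit-only pricing may treat almost identical consumers very differently, and a uniform price then removes nearly all of each gap.

## 5. Case Study

Chen et al. (2026) calibrate the quadratic model to the Norwegian iFlex experiment. Their three clusters contain $505$, $497$, and $231$ households, with capacities $0.907$, $2.692$, and $4.991$. They take $a=0.0408$, $b=4.5686$, and $\pi=5$. We apply our formulas to these values.

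Here $k\approx5.503$. By Theorem 2, no choice of quota or wholesale price makes a common level above $\alpha^\star(k)\approx0.174$ inclusive.

Their main scenario sets the quota to $80\%$ of total capacity. Lemma 1 gives $\tau\approx1.801$, $g=e\approx0.3905$, and $\Delta_E\approx0.3196$. With rounded coefficients, the test (1) becomes
$$3.491\alpha^2+16.578\alpha-2.563\le0,$$
so the largest inclusive level is about $0.150$.

Above that level, all $505$ households in the first cluster are excluded. Energy fairness then caps every share at $(1-\alpha)\Delta_E<0.272$, whereas every profit-only share exceeds $0.680$. Each household therefore loses at least $84\%$ of its utility. By comparison, Chen et al. (2026) report that each criterion alone, enforced perfectly, raises total utility in this scenario.

In their second scenario the quota is $30\%$ of capacity. Corollary 1 shows that no positive common level is inclusive there.

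## 6. Conclusion

In the quadratic VPP model, the conflict among energy, price, and utility fairness begins well before perfect enforcement. Joint enforcement is Pareto dominated above level $1/3$ and excludes the least flexible consumer from level $\sqrt2-1$ onward. Both constants are sharp. An exclusion threshold persists when marginal comfort is convex with bounded curvature ratio, and it can disappear without convexity.

Two questions remain open. We have not determined $\bar\alpha(\kappa)$ exactly for finite $\kappa>1$. Also, the examples that make Theorem 3 tight use many consumers, so smaller factors may hold for a fixed $N$.

## References

Bell A, Bynum L, Drushchak N, Herasymova T, Rosenblatt L, Stoyanovich J (2023) The possibility of fairness: Revisiting the impossibility theorem in practice. arXiv:2302.06347.

Bergemann D, Castro F, Weintraub G (2022) Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior*. arXiv:1912.05164.

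Bertsimas D, Farias VF, Trichakis N (2011) The price of fairness. *Operations Research* 59(1):17–31.

Chen L, Kim H, Elmachtoub AN, Xu B (2026) Fair aggregation in virtual power plants. arXiv:2604.03559.

Chen L, Xu B (2026) Fairness as an investment: Dynamic participation and long-run profit in virtual power plants. arXiv:2606.02820.

Cohen MC, Elmachtoub AN, Lei X (2022) Price discrimination with fairness constraints. *Management Science* 68(12):8536–8552.

Elmachtoub AN, Kim H (2026) Fair fares for vehicle sharing systems. *Operations Research*. doi:10.1287/opre.2024.1043.

Kleinberg J, Mullainathan S, Raghavan M (2017) Inherent trade-offs in the fair determination of risk scores. *Innovations in Theoretical Computer Science*.

Malueg DA, Snyder CM (2006) Bounding the relative profitability of price discrimination. *International Journal of Industrial Organization* 24:995–1011.

Mittelstadt B, Wachter S, Russell C (2023) The unfairness of fair machine learning: Levelling down and strict egalitarianism by default. arXiv:2302.02404.

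Parfit D (1997) Equality and priority. *Ratio* 10(3):202–221.

Xu R, Zhang X, Cui P, Li B, Shen Z, Xu J (2022) Regulatory instruments for fair personalized pricing. arXiv:2202.04245.

## Appendix A. Proofs

Dividing all monetary quantities by $a$, we assume $a=1$. In a quadratic market, put $z_i=p_i-b+x_i$. Then
$$D_i=\min\{x_i,(z_i)_+\},\qquad U_i=\int_0^{(z_i)_+}\min\{\xi,x_i\}\,d\xi.\tag{2}$$
Thus $U_i\ge D_i^2/2$, with equality when $p_i\le b$. Equality holds in particular when $D_i<x_i$, and at the profit-only outcome. We write $m_i=\pi-b+x_i>0$ and $M=D_N^*$.

**Proof of Lemma 1.** The lowest price that yields $D_i\in(0,x_i]$ is $b-x_i+D_i$. Hence $D^*$ maximizes the strictly concave function $\sum_iD_i(m_i-D_i)$ subject to $0\le D_i\le x_i$ and the quota. The KKT conditions give the stated formula with $\tau=\pi-b-\lambda$, where $\lambda\ge0$ is the quota multiplier.

If $\tau\ge x_N$, all consumers are at capacity, which violates the quota. If $\tau\le-x_N$, nothing is traded, so $\lambda=0$, contradicting $m_N>0$. Thus $|\tau|<x_N$, and $\tau=2M-x_N$ is unique.

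Both $D_i^*$ and $x_i-D_i^*$ are nondecreasing in $i$. The shares $r_i^*$ are nondecreasing if $\tau\le0$ and nonincreasing if $\tau\ge0$. Therefore
$$\Delta_E=|r_1^*-r_N^*|,\qquad 2\Delta_U=M^2-(D_1^*)^2.$$
If $D_1^*>0$, then $\Delta_P=\delta-(M-D_1^*)$, and substitution gives cases 2 and 3.

If $\tau<0$, every served consumer has $p_i^*=b+\tau-D_i^*$. Hence
$$\Delta_P<M\qquad\text{whenever }\tau<0.\tag{3}$$
If $\tau\le-x_1$, then also $M=(x_N+\tau)/2\le\delta/2$, which gives case 1. $\blacksquare$

For any capacities, every $\tau\in(-x_1,x_N)$ occurs in some market: take $b>x_N$, $\pi=b+\tau$, and $D_{\rm s}=\sum_iD_i^*$.

**Lemma 2 (The Two Extreme Consumers).** *Suppose a price vector serves consumer 1 and satisfies the price and utility constraints. Let $y=\delta-\beta_P\Delta_P$, and define $\ell$ by*
$$y(2\ell+y)=2\beta_U\Delta_U.\tag{4}$$
*Then $D_N\ge D_1+y$, $D_1^*>0$, and $D_1\le\ell\le\beta_UD_1^*$.*

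*Proof.* By Lemma 1, $\delta/2\le y\le\delta$. The price constraint gives $z_N\ge z_1+y$. Since $z_1\ge D_1$ and $D_1+y\le x_N$, we get $D_N\ge D_1+y$. By (2),
$$\beta_U\Delta_U\ge U_N-U_1\ge\int_{z_1}^{z_1+y}\min\{\xi,x_N\}\,d\xi\ge\int_{D_1}^{D_1+y}\xi\,d\xi=\tfrac12y(2D_1+y).$$
Hence $D_1\le\ell$.

If $D_1^*=0$, then $y\ge M$ by Lemma 1. The right side above then exceeds $M^2/2=\Delta_U$, a contradiction. So $D_1^*>0$.

Let $y^*=M-D_1^*=\delta-\Delta_P\le y$. Since $2\Delta_U=y^*(2D_1^*+y^*)$, equation (4) gives
$$2\ell+y\le\beta_U(2D_1^*+y^*)\le2\beta_UD_1^*+y.\qquad\blacksquare$$

**Proof of Proposition 1.** If $D_1=0$, then $U_1=0$. Otherwise, Lemma 2 with $\alpha_P=0$ gives $D_1\le\beta_UD_1^*<x_1$. Thus $U_1=D_1^2/2\le\beta_U^2U_1^*$. $\blacksquare$

**Proof of Theorem 1.** Statement 2 clearly implies statement 1. For the other implications, note that $y=s\delta$. If $D_1^*>0$, then $0\le\underline r\le s\le1$ by Lemma 1. Multiplying (1) by $\delta x_1$ and comparing with (4) shows that (1) is equivalent to $\underline r x_1\le\ell$, and likewise for the strict versions.

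*Statement 1 implies statement 3.* Take a fair vector with $D_1>0$. Lemma 2 gives $D_1^*>0$. Together with the energy constraint, it also gives
$$\frac{\beta_Ee\delta}{x_N}\ge r_N-r_1\ge\frac{r_1x_1+s\delta}{x_N}-r_1=\frac{(s-r_1)\delta}{x_N}.\tag{5}$$
Thus $\underline r x_1\le D_1\le\ell$, and the first inequality is strict if $\underline r=0$.

*Statement 3 implies statement 2.* Choose $\rho\in[\underline r,s]$ with $0<\rho x_1\le\ell$. Set
$$D_i=\rho x_1+s(x_i-x_1)\in(0,x_i],\qquad p_i=b-x_i+D_i.$$
These prices induce these quantities, and the three gaps are as follows.

- The price gap is $(1-s)\delta=\beta_P\Delta_P$.
- Since $r_i=s-(s-\rho)x_1/x_i$, the energy gap is $(s-\rho)\delta/x_N\le\beta_E\Delta_E$.
- The utility gap is $y(2\rho x_1+y)/2\le\beta_U\Delta_U$.

It remains to check the quota. Lemma 2 does not use admissibility, so $D_1\le D_1^*$. Then $D_N^2\le D_1^2+2\Delta_U\le M^2$. Now $D_i$ is affine in $x_i$, while $D_i^*=d(x_i)$ for the concave increasing function
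$$d(x)=\min\{x,(x+\tau)/2\}.$$
The inequalities at the two endpoints therefore give $D_i\le D_i^*$ for every $i$. $\blacksquare$

**Proof of Corollary 1.** Each difference $D_i^*-x_i/2$ has the sign of $\tau$.

If $\tau>0$, then $e>0$ and $r_1^*=1-g+e$. At $\alpha=0$ we have $s=1-g$ and $\underline r=1-g-e<r_1^*$. So (1) holds strictly, and by continuity it also holds strictly for small $\alpha>0$.

If $\tau\le-x_1$, then $D_1^*=0$ and no level is inclusive. If $-x_1<\tau\le0$, then $g=\frac12$ and $r_1^*=\frac12-e$. Every $\alpha>0$ then gives $s>1-g$ and $\underline r>r_1^*$, so (1) fails.

Finally, $\tau=0$ gives $\Delta_E=0$. For $\alpha>0$, every share must then equal $r_1=0$. $\blacksquare$

**Proof of Theorem 2.** Let $A=\alpha_P$ and $c=\alpha_P+\alpha_E-1$, and suppose the levels are inclusive. Replacing $e$ by $g$ and $r_1^*$ by $1$ can only relax (1). Put $t=g/(1-g)\in(0,1]$ and multiply the relaxed inequality by $(1+t)^2$. This gives
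$$2(1+At)(1+ct)+(k-1)(1+At)^2\le\beta_U\big(2(1+t)+k-1\big).\tag{6}$$
Conversely, for any capacities, the markets in case 3 of Lemma 1 realize every $t\in(0,1]$. In those markets, (6) is exactly (1).

*Part 1.* Let all levels equal $\alpha>0$. The left side of (6) minus the right side is
$$F(t)=(k+1)\alpha+(2t+\alpha t^2)\big((k+3)\alpha-2\big).$$
If $F(t)\le0$, then $(k+3)\alpha<2$, so $F$ is decreasing on $(0,1]$. Hence (6) holds for some $t$ if and only if
$$F(1)=(k+3)\alpha^2+(3k+5)\alpha-4\le0.$$
At $t=1$ we have $\underline r=\alpha>0$, so equality is allowed. The positive root is $\alpha^\star(k)$. It decreases strictly in $k$ and tends to $\sqrt2-1$ as $k\downarrow1$.

*Part 2.* Let $\varphi(t)=(1+At)(1+ct)/(1+t)$. We claim that the levels are inclusive in some market if and only if $\inf_{0<t\le1}\varphi(t)<\beta_U$.

If $\varphi(t)<\beta_U$, then (6) holds strictly for $k$ near $1$. Conversely, suppose (6) holds. If $(\alpha_P,\alpha_U)\ne(0,0)$, then $(1+At)^2>\beta_U$, which forces $\varphi(t)<\beta_U$. If $\alpha_P=\alpha_U=0$, then $\varphi(1)=\alpha_E/2<1=\beta_U$. This proves the claim.

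To compute the infimum, put $R=(1-A)(1-c)\ge0$ and write
$$\varphi(t)=Ac(1+t)+A(1-c)+c(1-A)+\frac{R}{1+t}.$$
If $4Ac\le R$, then $\varphi$ is nonincreasing and its infimum is $\varphi(1)$. If $R\le Ac$, which is equivalent to $A+c\ge1$, then $\varphi$ is nondecreasing and its infimum is $1$. Otherwise the minimum is at $(1+t)^2=R/(Ac)$. The three values are those in the definition of $\Phi$. $\blacksquare$

**Proof of Theorem 3.**

*Part 1.* We first prove $D_i\le\gamma D_i^*$. Note that $\beta\le\gamma$.

**Case $D_1=0$ and $\tau\ge0$.** All profit-only shares lie in $[\frac12,1]$. Hence $r_i\le\beta\Delta_E\le\beta/2\le\gamma r_i^*$.

**Case $D_1=0$ and $\tau<0$.** Here $\Delta_E\le M/x_N$, so the energy constraint gives
$$D_i\le\beta M\qquad\text{for all }i.\tag{7}$$
In particular $D_N<x_N$, and so $z_N\le\beta M$. The price constraint, (3), and $2M=x_N+\tau$ give
$$z_i\le z_N+\beta\Delta_P-(x_N-x_i)\le x_i+\tau-2\alpha M.$$
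If $D_i>0$, it follows that $x_i+\tau>0$ and $D_i\le2D_i^*-2\alpha M$. Multiply this inequality by $\beta$ and add $2\alpha$ times (7). The result is $(1+\alpha)D_i\le2\beta D_i^*$, as required.

**Case $D_1>0$.** Theorem 2 gives $\alpha<\frac12$. Take $y,y^*,\ell$ from Lemma 2 and its proof, and put $H=\ell+y$. Since $D_1\le\ell\le\beta D_1^*<x_1$, we have $2U_1\le\ell^2$. The utility constraint and (4) give
$$D_i^2\le2U_i\le\ell^2+2\beta\Delta_U=H^2\le M^2.$$
Thus $D_N<x_N$ and $z_N\le H$. The price constraint gives $z_i\le H+\beta\Delta_P-(x_N-x_i)=\ell+x_i-x_1$. Therefore
$$D_i\le\min\{\ell+x_i-x_1,\;H\}.$$

This bound is affine in $x_i$ up to $x_1+y$ and constant afterwards. The function $d$ is concave and increasing, and $\ell\le\gamma d(x_1)$. It therefore suffices to prove $H\le\gamma d(x_1+y)$.

We have $x_1+y=x_N-\beta\Delta_P\ge\tau$. This is clear if $\tau<x_1$, and otherwise it follows from $x_N-\tau=2\Delta_P$. Hence $d(x_1+y)=M-\beta\Delta_P/2$. Put
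$$t=\Delta_P/y^*\in(0,1],\qquad u=y/y^*=1+\alpha t,\qquad \mu=M/y^*.$$
Using (4) and $2\Delta_U=y^*(2M-y^*)$, the desired inequality becomes
$$\frac u2+\frac{\beta(2\mu-1)}{2u}\le\gamma\Big(\mu-\frac{\beta t}2\Big).\tag{8}$$

Since $\ell\ge0$, we have $\beta(2\mu-1)\ge u^2$. As functions of $\mu$, the two sides of (8) have slopes $\beta/u\le\gamma$. So it is enough to check (8) when $\beta(2\mu-1)=u^2$. There it reduces to $u(1+\alpha-u)\le\beta(1-\beta t)$. This holds because
$$u(1+\alpha-u)=\alpha(1-\beta t-\alpha t^2)\le\alpha(1-\beta t)$$
and $\alpha<\beta$.

**The remaining bounds.** Since $D_i\le\gamma D_i^*<x_i$, we have $U_i=D_i^2/2\le\gamma^2U_i^*$. Consumer $i$ contributes $D_i(m_i-D_i)$ to profit and $D_i(m_i-D_i/2)$ to welfare. By Lemma 1, $m_i\ge2D_i^*$, so both contributions increase on $[0,D_i^*]$. The same inequality gives
$$m_i-\gamma D_i^*\le(2-\gamma)(m_i-D_i^*),\qquad m_i-\tfrac12\gamma D_i^*\le\tfrac{4-\gamma}3\big(m_i-\tfrac12D_i^*\big).$$
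Multiplying by $\gamma D_i^*$ and summing proves part 1.

*Part 2.* The following construction is valid for every $\alpha\in(0,1)$. Take $L>2$, $\varepsilon\in(0,\frac12)$, and $N=n+2$ consumers with
$$x_1=L+2\varepsilon,\qquad x_2=\dots=x_{n+1}=L+2-\beta(1-\varepsilon),\qquad x_N=L+2.$$
Let $b=L+3$, $\pi=3$, and $D_{\rm s}=N$. The quota is slack and $\tau=-L$. Thus $m_i=2D_i^*$ and
$$D_1^*=\varepsilon,\qquad D_2^*=1-\tfrac12\beta(1-\varepsilon),\qquad D_N^*=1,$$
$$\Delta_P=1-\varepsilon,\qquad \Delta_U=\frac{1-\varepsilon^2}2,\qquad \Delta_E=\frac1{L+2}-\frac{\varepsilon}{L+2\varepsilon}\le\frac{1-\varepsilon}{L+2}.$$

Put $\hat D=\beta\Delta_Ex_2\le\beta(1-\varepsilon)$. Price consumers $2,\dots,N$ so that each provides $\hat D$, and offer consumer 1 the price $p_N$. Then $z_1=\hat D-2(1-\varepsilon)<0$, so consumer 1 is excluded. The energy gap is $\beta\Delta_E$, the price gap is $\beta\Delta_P$, and the utility gap is $\hat D^2/2\le\beta\Delta_U$. The quota holds, so the vector is $\alpha$-fair.

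Now let $L=n$, $\varepsilon=1/n$, and $n\to\infty$. Then $\hat D\to\beta$ and $D_2^*\to(1+\alpha)/2$, so $\hat D/D_2^*\to\gamma$. The two extreme consumers contribute $O(1)$ to totals of order $n$. Hence the profit ratio of this vector tends to $\gamma(2-\gamma)$.

For $\alpha>1/3$, part 1 shows that optimal fair vectors have the same limiting profit ratio. On $[0,\gamma D_2^*]$, the profit from a middle consumer has slope at least $2(1-\gamma)D_2^*\ge1-\gamma$. At an optimal vector, the average of the nonnegative deficits $\gamma D_2^*-D_i$ over middle consumers therefore tends to zero. The limits for total energy, utility, and welfare follow.

*Part 3.* At $\alpha=1/3$, the construction has profit ratio tending to $1$. Its vectors are also fair at every lower level, which proves the first claim.

For the second claim, fix $\alpha\in(0,1/3)$ and $0<\eta<\min\{\alpha,(1-3\alpha)/2\}$. Use the construction with $n=1$, choosing $L$ large and $\varepsilon$ small so that
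$$D_2^*+\eta\le\hat D\qquad\text{and}\qquad\hat D+\eta>\beta.$$
Lower the quota to $\sum_iD_i^*$. By the KKT conditions, the profit-only prices and quantities are then the same for every $\pi\ge3$.

Consider the quantities $(0,D_2^*+\eta,\hat D)$, with $p_1=p_3$. They meet the quota because $\eta+\hat D\le1$. They meet the energy and utility constraints as before. The price constraint holds because
$$p_2-p_3=\beta(1-\varepsilon)-(\hat D-D_2^*-\eta)\in[0,\beta\Delta_P].$$
This fair vector collects more than $D_2^*+\beta$.

By Corollary 1, every $\alpha$-fair vector has $D_1=0$, and the energy constraint then gives $D_3\le\beta$. A fair vector with $D_2\le D_2^*$ therefore earns at most $\pi(D_2^*+\beta)$, which is not optimal for large $\pi$. Hence every optimal vector has $D_2>D_2^*$ and $U_2>U_2^*$. $\blacksquare$

**Proof of Theorem 4.** Write $b=f'(0)$ and $h=-f''$, so that $1\le h\le\kappa$ almost everywhere. Let $q(p)$ be the inverse of $f'$, extended by $0$ for $p\ge b$ and by $x_N$ for $p\le f'(x_N)$. The function $q$ is nonincreasing and $1$-Lipschitz. At price $p$, a consumer of capacity $x$ provides $(x-q(p))_+$ and has utility
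$$v(x,p)=\int_0^x\big(p-f'(\xi)\big)_+\,d\xi,\qquad\text{with}\quad \partial_pv(x,p)=(x-q(p))_+.$$

*Part 1.* Here $f'$ is convex, so $h$ is nonincreasing.

**Step 1: The profit-only gaps.** The payment $Df'(x-D)$ is strictly convex in $D$. Let $\pi'$ be $\pi$ minus the quota multiplier. For each $x\in[x_1,x_N]$, let $Q(x)$ be the unique maximizer of $(x-Q)(\pi'-f'(Q))$ on $[0,x]$, and let $D(x)=x-Q(x)$. Then $D_i^*=D(x_i)$.

Take $x<x'$, with solutions $(Q,D)$ and $(Q',D')$. If $Q'<Q$, adding the two optimality inequalities gives $(x'-x)(f'(Q)-f'(Q'))\ge0$, which is false. Hence $Q'\ge Q$.

Suppose that $D>0$ and $Q'>Q$. The one-sided optimality conditions give
$$D\,h(Q+)\le\pi'-f'(Q),\qquad D'\,h(Q'-)\ge\pi'-f'(Q').$$
We also have $h(Q+)\ge h(Q'-)$ and $f'(Q)-f'(Q')\ge h(Q'-)(Q'-Q)$. Combining these inequalities gives $D'-D\ge Q'-Q$, so $Q'-Q\le(x'-x)/2$.

It follows that $D(\cdot)$ and $Q(\cdot)$ are nondecreasing and $1$-Lipschitz. The price $p(x)=f'(Q(x))$ is nonincreasing and Lipschitz, with constant $\kappa/2$ on the interval where $D(x)>0$. Moreover,
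$$\Big|\frac{D'}{x'}-\frac Dx\Big|=\frac{\big|(D'-D)-(D/x)(x'-x)\big|}{x'}\le\frac{x'-x}{x'}\le\frac{\delta}{x_N}.$$

The derivative of $v(x,p(x))$ is almost everywhere $p(x)-f'(x)+D(x)p'(x)$. It lies between $-\kappa x/2$ and $b-f'(x)$. Put $\bar x=(x_1+x_N)/2$ and $J=\int_{x_1}^{x_N}(b-f'(x))\,dx$. We have shown that
$$\Delta_P\le\frac{\kappa\delta}2,\qquad \Delta_E\le\frac\delta{x_N},\qquad \Delta_U\le\max\Big\{\frac{\kappa\delta\bar x}2,\,J\Big\}.\tag{9}$$

**Step 2: A necessary condition for inclusion.** Suppose an $\alpha$-fair vector serves consumer 1. Put
$$B=\beta\kappa,\qquad s=1-B/2,\qquad w=B\delta/2,\qquad G=U_N-U_1,$$
and assume $s>\beta$, as will be the case below.

By (9), $p_N\ge p_1-w$. For every $p>f'(x_1)$, the Lipschitz property of $q$ gives
$$x_N-q(p-w)\ge x_1-q(p)+s\delta.\tag{10}$$
Thus $D_N\ge D_1+s\delta$. The computation in (5), with $\Delta_E\le\delta/x_N$, then gives $r_1\ge s-\beta$.

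Consider $\psi(p)=v(x_N,p-w)-v(x_1,p)$. Since $h\ge1$,
$$\psi\big(f'(x_1)\big)\ge\int_{x_1}^{x_N}(\xi-x_1-w)_+\,d\xi=\frac{(s\delta)^2}2.$$
By (10), $\psi'\ge s\delta$ above $f'(x_1)$. Also $p_1-f'(x_1)\ge D_1$. Hence
$$G\ge\psi(p_1)\ge s\delta\big(r_1x_1+s\delta/2\big)\ge s(s-\beta)\,\delta\bar x.\tag{11}$$

Next we bound $J$ in terms of $G$. We have $b-p_1\le\kappa(1-r_1)x_1$, $\partial_pv(x_N,p)\le x_N$, and $x_1\le\bar x$, $x_N\le2\bar x$. Therefore
$$\begin{aligned}J&=v(x_N,p_1)-v(x_1,p_1)+\delta(b-p_1)\\&\le G+wx_N+\kappa\delta(1-r_1)x_1\\&\le G+\delta\bar x\big(B+\kappa(B/2+\beta)\big).\end{aligned}$$
Combining this with $G\le\beta\Delta_U$, (9), and (11) gives
$$s(s-\beta)\le\max\Big\{\frac B2,\ \frac{B^2/2+2\beta B}{1-\beta}\Big\}.\tag{12}$$

If $B<1/3$, then $\beta<1/3$ and $s>5/6$. The left side of (12) exceeds $5/12$, while the right side is below $5/12$. Hence $1-\bar\alpha(\kappa)\ge1/(3\kappa)$.

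Now suppose there are inclusive levels with $\kappa\to\infty$ and $B\to B_0<3-\sqrt5$. Then $\beta\to0$ and $B_0<1$, so (12) gives $(1-B_0/2)^2\le B_0/2$. This requires $B_0\ge3-\sqrt5$, a contradiction. Thus $\liminf_{\kappa\to\infty}\kappa(1-\bar\alpha(\kappa))\ge3-\sqrt5$.

**Step 3: A matching example.** Let $\kappa>2$, $x_1=1$, and $x_2=1+\delta$ with $\delta$ small. Set $h=\kappa$ on $[0,\delta/2)$ and $h=1$ afterwards, with $b$ large enough that $f'>0$. Take $\pi=b+\kappa$ and $D_{\rm s}=2+\delta/2$.

The strictly concave function $(x_i-Q)(\pi-f'(Q))$ has zero right derivative at $Q=0$ for $i=1$. It has zero left derivative at $Q=\delta/2$ for $i=2$. Hence $D^*=(1,1+\delta/2)$, and
$$U_1^*=\frac12+(\kappa-1)\Big(\frac\delta2-\frac{\delta^2}8\Big),\qquad U_2^*=\frac12\Big(1+\frac\delta2\Big)^2.$$
This gives $\Delta_P=\kappa\delta/2$ and $\Delta_U=(\kappa-2)\delta/2-\kappa\delta^2/8$.

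Now buy the same share $\rho=(\sqrt5-1)/2$ from both consumers. For small $\delta$, the quota holds and both consumers stay in the region where $h=1$. The energy gap is zero, the price gap is $(1-\rho)\delta$, and the utility gap is $\rho^2\delta(1+\delta/2)$.

Since $1-\rho=\rho^2=(3-\sqrt5)/2$, this vector is fair for any $\beta>(3-\sqrt5)/(\kappa-2)$ once $\delta$ is small enough. This proves the upper bound, which is trivial when that fraction is at least one. The limit follows.

*Part 2.* Let $\sigma=\sqrt\kappa$. Set $h=1$ on $[0,\sigma]$ and $h=\kappa$ afterwards, with $b$ large. Take $\pi=f'(\sigma)+\sigma$. For small $\eta>0$, let
$$x_1=\sigma+1-\eta,\qquad x_2=\sigma+1+\eta,\qquad D_{\rm s}=\tfrac34(x_1+x_2).$$

The profit from buying $D$ from a consumer of capacity $\sigma+u$ is
$$\max\big\{D(\sigma+u-D),\ D(\sigma+\kappa u-\kappa D)\big\}.$$
The first parabola peaks at $D=(\sigma+u)/2$ with value $(\sigma+u)^2/4$. The second peaks at $D=(u+1/\sigma)/2$ with value $(1+\sigma u)^2/4$.

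Since $(1+\sigma u)-(\sigma+u)=(\sigma-1)(u-1)$, the first peak is strictly higher for consumer 1 and the second for consumer 2. The quota is slack, so the profit-only outcome is unique.

As $\eta\to0$, the two capacities have the same limit, while
$$D_1^*\to\frac{1+\sigma}2,\qquad D_2^*\to\frac{1+1/\sigma}2.$$
At a fixed capacity, share, price, and utility are strictly increasing in $D$, and all three are jointly continuous in capacity and $D$. Hence $\Delta_E,\Delta_P,\Delta_U$ have positive limits.

Offer both consumers the price $p_1^*$. They provide $D_1^*$ and $D_1^*+2\eta$, which meets the quota for small $\eta$. The price gap is zero, and the other two gaps tend to zero. Both the resulting profit and $\Pi^*$ tend to $(1+\sigma)^2/2$. For small enough $\eta$, the vector is therefore $\alpha$-fair and earns at least $(1-\varepsilon)\Pi^*$. $\blacksquare$
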